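\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Circumcentered and polyhedral operators can slow down Halpern iterations: lower bounds and exact exponents for stepsizes $1/(k+1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

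\begin{document}
\maketitle

\begin{abstract}
Barros, Guigues, Behling and Santos analyzed Halpern iterations for projecting a point onto an intersection of convex sets, driven by any of six operators: MAP, Cimmino, 3PM, A3PM, SCCRM and CRM. Under linear regularity and with stepsizes $1/(k+1)$, they obtained the norm error $\OO(k^{-1/2})$ for all six. For these stepsizes, we determine how far the exponent can be improved when the sets satisfy a nondegeneracy and curvature condition at the solution. For MAP and Cimmino's method the error is $\OO(\sqrt{\log k}/k)$. For 3PM, SCCRM and CRM the exponent cannot be improved: already in $\RR^5$, the error can eventually exceed any prescribed nonincreasing square-summable sequence, on an instance where the two classical operators have error $\OO(1/k)$. For nondegenerate affine sections of the semidefinite cone, we prove that these three operators have error $\OO(k^{-2/3})$ for every anchor, and that this order is attained on nearest correlation matrix problems. On one explicit $6\times6$ matrix, with the diagonal constraints split into two sets, the error is $\OO(1/k)$ for MAP and Cimmino, $\Theta(k^{-2/3})$ for 3PM and SCCRM, and $\Theta(k^{-1/2})$ for A3PM with suitably chosen approximate projections.
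\end{abstract}

\section{Introduction}

Let $U_1,\dots,U_m$ be closed convex subsets of a Euclidean space $\EE$, with $S:=\bigcap_iU_i\neq\varnothing$. Given an anchor $x_0\in\EE$, the best approximation problem is
\begin{equation}\label{BAP}
\min_{x\in S}\|x-x_0\|. \tag{BAP}
\end{equation}
We write $x^\star:=P_S(x_0)$ for its solution. A standard example is the nearest correlation matrix problem \cite{Higham}, in which $S$ consists of the positive semidefinite matrices with unit diagonal.

Halpern's iteration \cite{Halpern} turns a feasibility operator $T$ into a method for \eqref{BAP}. We use it with the classical stepsizes throughout:
\begin{equation}\label{eq:halpern}
x_{k+1}=\frac1{k+1}\,x_0+\frac k{k+1}\,Tx_k .
\end{equation}
Barros, Guigues, Behling and Santos \cite{BGBS} considered six choices of $T$. Two are classical: alternating projections (MAP) and Cimmino's method. The other four are the parallel polyhedral projection method (3PM), its approximate version (A3PM), and two circumcentered methods (SCCRM and CRM). These need not be nonexpansive. In the most regular case treated in \cite{BGBS}, that of a linear error bound, all six receive the same guarantee:
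\begin{equation}\label{eq:half}
\|x_k-x^\star\|=\OO(k^{-1/2}).
\end{equation}

As feasibility solvers, circumcentered methods have better guarantees than MAP, including superlinear and quadratic rates under suitable smoothness \cite{ABBIS,cCRM,BelloCruz}. One might therefore expect \eqref{eq:half} to be most pessimistic for the newer operators. We show that on nondegenerate problems the opposite is true.

Define the \emph{worst-case exponent} of an operator on a class of instances as the supremum of all $a$ such that $\|x_k-x^\star\|=\OO(k^{-a})$ on every instance of the class. The constant may depend on the instance. Our results give the following exact values.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Class of instances & MAP, Cimmino & 3PM, SCCRM, CRM & A3PM\\
\hline
Convex sets satisfying Assumption~\ref{ass:nd} & $1$ & $1/2$ & $1/2$\\
Nondegenerate sections of $\Sym^n_+$ & $1$ & $2/3$ & $1/2$\\
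Nearest correlation matrix problems & $1$ & $2/3$ & $1/2$\\
\hline
\end{tabular}
\end{center}

\noindent
An instance includes the way in which the affine constraints are grouped into sets. For A3PM it also includes the choice of approximate projections, of any fixed accuracy $\varepsilon\in(0,1)$.

\paragraph{Related work.}
The closest work is \cite{BGBS}, which gives no lower bounds for the iterates. Tight bounds for Halpern's iteration with a general nonexpansive or Lipschitz operator are known for the residual $\|x_k-Tx_k\|$ \cite{Lieder,ParkRyu,BCL}. They do not separate the six operators, since under a linear error bound all of them have residual $\OO(1/k)$. Ochiai, Sekiguchi and Waki \cite{OSW} study exact sublinear rates of unanchored MAP on the semidefinite cone. There the slowness comes from a nontransversal intersection, which our assumptions exclude.

Several ingredients have precedents. Nondegeneracy and strict complementarity are standard in semidefinite programming \cite{AHO}, and the regularity of the correlation constraints underlies the Newton method of Qi and Sun \cite{QiSun}. We work with the rescaled error $k(x_k-x^\star)$. Reading a $1/k$ rate as boundedness of a rescaled sequence is familiar from herding \cite{Welling}, and boundedness theorems for related polyhedral iterations appear in \cite{BlockLevin,BauschkeTung}. The square-root estimate for off-diagonal blocks that we use is the one behind Sturm's error bounds \cite{Sturm}. The two-cycle in our CRM example is akin to the zigzag of steepest descent \cite{Akaike}.

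\medskip
The contributions of this paper are the following.
\begin{itemize}
\item \textbf{An almost quadratic separation between operators.}
Under Assumption~\ref{ass:nd}, MAP and Cimmino have error $\OO(\sqrt{\log k}/k)$ (Theorem~\ref{thm:classical}). Under the same assumption, each of the other four operators can have error at least $1/(\sqrt k\log k)$ for all large $k$. For none of the four can \eqref{eq:half} be replaced by a prescribed rate that is $o(k^{-1/2})$ (Theorem~\ref{thm:general}).
\item \textbf{The exact rate over the semidefinite cone.}
On nondegenerate affine sections of $\Sym^n_+$, the operators 3PM, SCCRM and CRM have error $\OO(k^{-2/3})$, with no complementarity assumption (Theorem~\ref{thm:sdp}). Each of them has error $\Theta(k^{-2/3})$ on a fixed nearest correlation matrix problem (Theorem~\ref{thm:ncm}).
\end{itemize}

The lower bounds for 3PM, SCCRM and CRM have a common cause. After rescaling, these operators keep projecting onto a cone from points that stay a fixed distance apart. The resulting normal vectors tilt to either side of a flat edge of the cone. The tilts can cancel, but each tilted normal also has a small positive component along the edge. These components add up, and they push the rescaled iterates away from $x^\star$.

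Section~\ref{sec:prel} recalls the operators and states our regularity assumption. Section~\ref{sec:main} proves the upper bounds, states the lower bounds, and reduces them to an oscillation property. Section~\ref{sec:ops} treats the four operators in turn, and Section~\ref{sec:instances} completes the examples.

\section{Preliminaries}\label{sec:prel}

We write $P_i:=P_{U_i}$, $\mathfrak d(x):=\dist(x,S)$ and $\delta(x):=\max_i\dist(x,U_i)$. The letters $c$ and $C$ denote positive constants that may change from line to line and may depend on the instance, but not on $k$. Matrices carry the Frobenius norm.

For $x\in\EE$, let $r_i:=x-P_ix$ and $H_i(x):=\{y:\ip{r_i}{y-P_ix}\le0\}$. Four of the operators of \cite[Section~4]{BGBS} are
\begin{align*}
T_{\rm MAP}x&=P_m\cdots P_1x, & T_{\rm Cim}x&=\frac1m\sum_iP_ix,\\
T_{\rm 3PM}x&=P_{H_1(x)\cap\dots\cap H_m(x)}x, &
T_{\rm CRM}x&=x-\frac{\sum_i\|r_i\|^2}{\|\sum_ir_i\|^2}\sum_ir_i ,
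\end{align*}
with $T_{\rm CRM}x=x$ on $S$. The last formula is the product-space step of \cite[Section~4.6]{BGBS}, written in $\EE$.

The operator $T_{\rm SCCRM}$ applies the following step to $(A,B)=(U_1,U_2),\dots,(U_{m-1},U_m)$ in turn. From $x$, form $b=P_BP_Ax$ and $\bar b=\frac12(b+P_Ab)$, and move to the circumcenter of $\bar b$, $2P_A\bar b-\bar b$ and $2P_B\bar b-\bar b$. By \cite[Lemmas~2.2 and~2.3]{cCRM}, this circumcenter equals the 3PM step for the pair $(A,B)$ at $\bar b$.

Finally, $\hat x$ is an \emph{$\varepsilon$-approximate projection} of $x$ onto a set $U$ if
\[
\dist(\hat x,U)\le\varepsilon\dist(x,U)\qquad\text{and}\qquad U\subset\{y:\ip{x-\hat x}{y-\hat x}\le0\}.
\]
A3PM is 3PM with all projections replaced by $\varepsilon$-approximate ones. We call the other five operators \emph{exact}.

\begin{proposition}[{\cite[Section~4, Theorem~3.4 and Corollary~3.6]{BGBS}}]\label{prop:known}
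Each of the six operators satisfies $\|Tx-s\|^2\le\|x-s\|^2-c_0\delta(x)^2$ for some $c_0>0$ and all $x\in\EE$, $s\in S$. If the sets are boundedly linearly regular, that is, if $\mathfrak d=\OO(\delta)$ on every bounded set, then the iterates \eqref{eq:halpern} satisfy
\[
\mathfrak d(x_k)=\OO(1/k)\qquad\text{and}\qquad\|x_k-x^\star\|=\OO(k^{-1/2}).
\]
\end{proposition}

Set $g:=x_0-x^\star$ and $y_k:=k(x_k-x^\star)$. Then $y_1=g$, and \eqref{eq:halpern} becomes
\begin{equation}\label{eq:rescaled}
y_{k+1}=y_k+g+k(Tx_k-x_k).
\end{equation}
Since $\|y_{k+1}-g\|\le\|y_k\|$, we have $\|y_k\|+\|y_{k+1}\|\ge\|g\|$. Thus the error is never $o(1/k)$ when $x_0\notin S$, and no worst-case exponent in the table can exceed $1$.

The next lemma records what the exact operators have in common.

\begin{lemma}\label{lem:steps}
If $T$ is exact, then $Tx-x$ is a finite sum of terms $t(P_ib-b)$, where $t\ge0$ and
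\[
\|b-x^\star\|\le\|x-x^\star\|,\qquad \|P_ib-x^\star\|\le\|x-x^\star\|,\qquad \|P_ib-x\|\le2\mathfrak d(x).
\]
For all six operators, $\|Tx-x\|\le2\mathfrak d(x)$.
\end{lemma}

\begin{proof}
For MAP, Cimmino and CRM, the form of $Tx-x$ is visible in the definition. For 3PM it is the optimality condition for the projection onto a polyhedron. SCCRM is a composition of projections, averaged projections and 3PM steps. In every case $\|P_ib-s\|\le\|b-s\|\le\|x-s\|$ and $\|Tx-s\|\le\|x-s\|$ for all $s\in S$. Take $s=x^\star$ and $s=P_Sx$.
\end{proof}

Let $\mathcal N_i$ be the normal cone of $U_i$ at $x^\star$, and let $E_i:=\spn\mathcal N_i$.

\begin{assumption}\label{ass:nd}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item (Nondegeneracy) The sum $E_1+\dots+E_m$ is direct.
\item (Curvature) $\dist(x^\star+l,U_i)\le C\|l\|^2$ for all $i$ and all $l\in E_i^\perp$.
\end{enumerate}
\end{assumption}

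\begin{lemma}\label{lem:nd}
Under Assumption~\ref{ass:nd}(i), the sets are boundedly linearly regular, and $g=\sum_in_i$ with $n_i\in\mathcal N_i$.
\end{lemma}

\begin{proof}
Both conclusions hold when the relative interiors of the $U_i$ have a common point; see \cite{BBL} and \cite[Corollary~23.8.1]{Rock}. If they had none, some hyperplane of $\EE^m$ containing the diagonal would support $U_1\times\dots\times U_m$. Its outer normal would be a nonzero element of $\mathcal N_1\times\dots\times\mathcal N_m$ whose components sum to zero. This contradicts (i).
\end{proof}

A \emph{section of $\Sym^n_+$} is an instance in which $U_1=\Sym^n_+$ and $U_2,\dots,U_m$ are affine subspaces of $\Sym^n$. It is a \emph{nearest correlation matrix problem} if
\[
U_i=\{X:X_{jj}=1\text{ for }j\in J_i\},\qquad i=2,\dots,m,
\]
for some partition $J_2,\dots,J_m$ of $\{1,\dots,n\}$.

\begin{lemma}\label{lem:ncm}
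Every section of $\Sym^n_+$ satisfies Assumption~\ref{ass:nd}(ii). Every nearest correlation matrix problem also satisfies (i), for every anchor.
\end{lemma}

\begin{proof}
At the solution $X^\star$ we have $\mathcal N_1=\{-Z:Z\succeq0,\ ZX^\star=0\}$ and $E_1=\{W:WX^\star=0\}$. A matrix $l\in E_1^\perp$ vanishes as a quadratic form on $\ker X^\star$. Taking a Schur complement gives $X^\star+l+C\|l\|^2I\succeq0$ for small $l$. For large $l$, and for affine sets, (ii) is trivial.

For correlation matrices, $E_2,\dots,E_m$ are mutually orthogonal spaces of diagonal matrices. If $D$ is diagonal, then $DX^\star$ has the same diagonal as $D$. Hence $D\in E_1$ forces $D=0$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Rate of convergence for MAP and Cimmino's method}

For the two classical operators, the rescaled iteration has an approximate fixed point. A Fej\'er-type argument then applies.

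\begin{theorem}\label{thm:classical}
Let Assumption~\ref{ass:nd} hold and let $T$ be $T_{\rm MAP}$ or $T_{\rm Cim}$. Then
\[
\|x_k-x^\star\|=\OO\bigl(\sqrt{\log k}/k\bigr).
\]
If $x^\star+E_i^\perp\subset U_i$ for all $i$, then $\|x_k-x^\star\|=\OO(1/k)$.
\end{theorem}

\begin{proof}
We have $y_{k+1}=g+T_ky_k$, where $T_k$ is the same operator built from the sets $U_i^k:=k(U_i-x^\star)$. By Proposition~\ref{prop:known}, all points that are projected in computing $T_ky_k$ lie within $\OO(1)$ of $\bigcap_iU_i^k$.

Let $y$ be such a point, let $p$ be its projection onto $U_i^k$, and fix $l\in E_i^\perp$. Assumption~\ref{ass:nd}(ii) gives $\dist(l,U_i^k)\le C/k$, so $\ip{y-p}{p-l}\ge-C/k$. With $n_i$ as in Lemma~\ref{lem:nd}, we also have $\ip{n_i}{p-l}=\ip{n_i}{p}\le0$. Expanding the square of $(p-l)+(y-p-tn_i)$ yields
\begin{equation}\label{eq:fejer}
\|p-l\|^2\le\|y-(l+tn_i)\|^2+C/k\qquad(t\ge0).
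\end{equation}

By nondegeneracy, the projections of a vector $\bar y$ onto $E_1,\dots,E_m$ can be prescribed independently. For MAP, choose $\bar y$ with $l_i:=\bar y-n_1-\dots-n_i\in E_i^\perp$ for all $i$. Chain \eqref{eq:fejer} along the $m$ projections, with $l=l_i$ and $t=1$, and note that $l_m=\bar y-g$. For Cimmino, choose $\bar y$ with $l_i:=\bar y-mn_i\in E_i^\perp$. Average \eqref{eq:fejer} over $i$, with $t=m$, and note that the mean of the $l_i$ is $\bar y-g$. In both cases
\[
\|y_{k+1}-\bar y\|^2=\|T_ky_k-(\bar y-g)\|^2\le\|y_k-\bar y\|^2+C/k .
\]
Summation proves the first claim. Under the additional hypothesis we have $l\in U_i^k$, so the term $C/k$ is absent.
\end{proof}

\subsection{Rate of convergence over the semidefinite cone}

The next proof uses only Proposition~\ref{prop:known} and Lemma~\ref{lem:steps}. In particular, $T$ may be discontinuous.

\begin{theorem}\label{thm:sdp}
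Consider a section of $\Sym^n_+$ that satisfies Assumption~\ref{ass:nd}(i), and let $T$ be any of the five exact operators. Then
\[
\|x_k-x^\star\|=\OO(k^{-2/3}).
\]
In particular, this holds for every nearest correlation matrix problem.
\end{theorem}

\begin{proof}
We write $X_k,Y_k,X^\star$ for $x_k,y_k,x^\star$ and set $\mathcal D:=E_2+\dots+E_m$. By Lemma~\ref{lem:nd}, $g=D^\star-Z^\star$ with $D^\star\in\mathcal D$, $Z^\star\succeq0$ and $Z^\star X^\star=0$. Since $\mathcal D\cap E_1=\{0\}$,
\begin{equation}\label{eq:inj}
\|D\|\le C\|DX^\star\|\qquad(D\in\mathcal D).
\end{equation}
Also, $\|P_{\mathcal D}Y_k\|\le k\,\mathfrak d(X_k)\le C$.

\medskip\noindent\emph{Step 1: the multipliers are bounded.}
By \eqref{eq:rescaled} and Lemma~\ref{lem:steps},
\begin{equation}\label{eq:sdpstep}
Y_{k+1}=Y_k+(Z_k-Z^\star)-(D_k-D^\star),\qquad D_k\in\mathcal D,\quad Z_k=\sum_jZ_{kj},
\end{equation}
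with $\|Z_k-D_k\|\le C$. Here $Z_{kj}\succeq0$, and $Z_{kj}Q_{kj}=0$ for some $Q_{kj}\succeq0$ such that $W_{kj}:=k(Q_{kj}-X^\star)$ satisfies
\[
\|W_{kj}\|\le\|Y_k\|,\qquad\|W_{kj}-Y_k\|\le C.
\]
From $Z_{kj}X^\star=-Z_{kj}W_{kj}/k$ we get
\begin{equation}\label{eq:ZX}
\|Z_kX^\star\|\le(\tr Z_k)\,\|Y_k\|/k .
\end{equation}
By \eqref{eq:inj}, $\tr Z_k\le C(1+\|D_k\|)\le C(1+\|Z_kX^\star\|)$. Since $\|Y_k\|/k\to0$, the sequences $(Z_k)$ and $(D_k)$ are bounded.

\medskip\noindent\emph{Step 2: two energy estimates.}
Let $\Gamma$ be the orthogonal projector onto the range of $Z^\star$, so that $\Gamma X^\star=0$. Define
\[
\mathcal M:=\{Y\in\mathcal D^\perp:\Gamma Y\Gamma=0\},\qquad
\hat Y_k:=P_{\mathcal M}Y_k,\qquad
\nu_k:=\|Y_k-\hat Y_k\|,\qquad
\ell_k:=\ip{I-\Gamma}{Z_k}\ge0 .
\]
The linear map $Y\mapsto(P_{\mathcal D}Y,\Gamma Y\Gamma)$ has kernel $\mathcal M$, so $\nu_k\le C(1+\|\Gamma Y_k\Gamma\|)$. The matrix $\Gamma Y_k\Gamma=k\Gamma X_k\Gamma$ is within $\OO(1)$ of $k\Gamma P_S(X_k)\Gamma\succeq0$, and $Z^\star\succeq c\Gamma$. Hence $\ip{Z^\star}{Y_k}\ge c\nu_k-C$. Moreover,
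\begin{equation}\label{eq:signs}
\ip{W_{kj}}{Z_{kj}}=-k\ip{X^\star}{Z_{kj}}\le0,\qquad
\ip{W_{kj}}{\Gamma Z_{kj}\Gamma}=k\ip{Q_{kj}}{\Gamma Z_{kj}\Gamma}\ge0 .
\end{equation}
The first relation gives $\ip{Y_k}{Z_k}\le C$. Squaring \eqref{eq:sdpstep}, we obtain
\begin{equation}\label{eq:energy1}
\|Y_{k+1}\|^2\le\|Y_k\|^2+C-c\nu_k .
\end{equation}

For $Z\succeq0$, put $Z':=Z-\Gamma Z\Gamma=(I-\Gamma)Z+\Gamma Z(I-\Gamma)$. Then
\[
\|Z'\|\le2\|Z^{1/2}\|\,\|(I-\Gamma)Z^{1/2}\|=2\sqrt{\tr Z\cdot\ip{I-\Gamma}{Z}},
\]
so $\sum_j\|Z_{kj}'\|\le C\sqrt{\ell_k}$ by Cauchy--Schwarz. By \eqref{eq:signs}, $\ip{W_{kj}}{Z_{kj}'}\le0$. Since $\|\hat Y_k-W_{kj}\|\le C+\nu_k$, it follows that $\ip{\hat Y_k}{Z_k'}\le C(1+\nu_k)\sqrt{\ell_k}$. Projecting \eqref{eq:sdpstep} onto $\mathcal M$ gives $\hat Y_{k+1}=\hat Y_k+P_{\mathcal M}Z_k'$. As $(\ell_k)$ is bounded,
\begin{equation}\label{eq:energy2}
\|\hat Y_{k+1}\|^2\le\|\hat Y_k\|^2+C(1+\nu_k)\sqrt{\ell_k}.
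\end{equation}

\medskip\noindent\emph{Step 3: a Lyapunov function.}
We have $|\nu_{k+1}-\nu_k|\le C$. By \eqref{eq:energy1}, we can therefore fix $B>0$ such that $\nu_{k+1}\ge B$ implies $\|Y_{k+1}\|\le\|Y_k\|$. Let
\[
V_k:=\|\hat Y_k\|^2+\max\{\nu_k,B\}^2\ \ge\ \|Y_k\|^2 .
\]
If $\nu_{k+1}\ge B$, then $V_{k+1}=\|Y_{k+1}\|^2\le V_k$. Otherwise $\nu_k\le B+C$, and we use \eqref{eq:energy2}. In both cases
\begin{equation}\label{eq:lyap}
V_{k+1}\le V_k+C\sqrt{\ell_k}.
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Summing \eqref{eq:sdpstep} gives
\[
\sum_{1\le j<k}Z_j-kZ^\star=Y_k+\Delta_k,\qquad\Delta_k\in\mathcal D .
\]
We multiply this identity by $X^\star$ and use \eqref{eq:inj} and \eqref{eq:ZX} to bound $\Delta_k$. Taking its inner product with $I-\Gamma$ then gives
\[
\sum_{1\le j<k}\ell_j\le C\bigl(\|Y_k\|+\|\Delta_k\|\bigr)\le C\Bigl(\|Y_k\|+\sum_{1\le j<k}\frac{\|Y_j\|}j\Bigr).
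\]
Fix $\bar k$ and let $A:=\max_{1\le k\le\bar k}k^{-1/3}\|Y_k\|$. For $k\le\bar k$, the right side is at most $CAk^{1/3}$. By \eqref{eq:lyap} and Cauchy--Schwarz,
\[
\|Y_k\|^2\le V_1+C\Bigl(k\sum_{1\le j<k}\ell_j\Bigr)^{1/2}\le C\bigl(1+\sqrt A\bigr)k^{2/3}.
\]
Thus $A^2\le C(1+\sqrt A)$, which bounds $A$ independently of $\bar k$.
\end{proof}

\begin{remark}\label{rem:sc}
Suppose that strict complementarity holds, that is, $X^\star+Z^\star\succ0$. Then
\[
\ell_k\le C\tr(X^\star Z_kX^\star)=Ck^{-2}\sum_j\tr(W_{kj}Z_{kj}W_{kj})\le CV_k/k^2 .
\]
Now \eqref{eq:lyap} gives $\sqrt{V_{k+1}}\le\sqrt{V_k}+C/k$, and the error is $\OO((\log k)/k)$. Any example that attains the order $k^{-2/3}$ must therefore violate strict complementarity.
\end{remark}

\subsection{Lower bounds}\label{sec:model}

We now state the two lower-bound theorems. Their proofs occupy the rest of the paper.

\begin{theorem}\label{thm:general}
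Let $T$ be 3PM, SCCRM or CRM, and let $(\eta_k)$ be positive and nonincreasing with $\sum_k\eta_k^2<\infty$. There are a closed convex cone $U_1\subset\RR^5$, hyperplanes $U_2,U_3$ and an anchor such that Assumption~\ref{ass:nd} holds, MAP and Cimmino have error $\OO(1/k)$, and the iterates driven by $T$ satisfy
\[
\|x_k-x^\star\|\ge\eta_k\qquad\text{for all large }k.
\]
For A3PM with any $\varepsilon\in(0,1)$ and suitably chosen $\varepsilon$-approximate projections, the same holds with $ck^{-1/2}$ in place of $\eta_k$.

Consequently, for none of these four operators is there a positive sequence $b_k=o(k^{-1/2})$ such that the error is $\OO(b_k)$ on all instances satisfying Assumption~\ref{ass:nd}.
\end{theorem}

\begin{theorem}\label{thm:ncm}
Consider the nearest correlation matrix problem with $J_2=\{1,2,3\}$, $J_3=\{4,5,6\}$ and anchor
\[
G=\frac1{10}\begin{pmatrix}
10&-9&-9&-2&-2&-2\\
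-9&10&-9&-2&-2&-2\\
-9&-9&10&-2&-2&-2\\
-2&-2&-2&10&-6&-6\\
-2&-2&-2&-6&10&-6\\
-2&-2&-2&-6&-6&10
\end{pmatrix}.
\]
The error $\|x_k-x^\star\|$ is
\begin{enumerate}[label=(\roman*)]
\item $\OO(1/k)$ for MAP and Cimmino;
\item $\Theta(k^{-2/3})$ for 3PM and SCCRM;
\item $\Theta(k^{-1/2})$ for A3PM, for any $\varepsilon\in(0,1)$ and suitably chosen $\varepsilon$-approximate projections.
\end{enumerate}
There is also an anchor in $\Sym^{16}$, not of unit diagonal, for which CRM has error $\Theta(k^{-2/3})$. The claims for SCCRM and CRM hold as well when all the diagonal constraints form a single set.
\end{theorem}

\paragraph{A conic model.}
A \emph{profile} is an even, strictly convex $C^1$ function $f:\RR\to\RR$ with $f(0)=0$ and $f(s)/s\to\infty$ as $s\to\infty$. It defines the pointed closed convex cone
\[
K:=\{(u,v,w):u>0,\ w\ge uf(v/u)\}\cup\{(0,0,w):w\ge0\}
\]
and the function
\[
\omega(s):=sf'(s)-f(s).
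\]
The function $\omega$ is even, vanishes at $0$, and is strictly increasing on $[0,\infty)$.

We denote the first three coordinates of $y\in\RR^5$ by $y^u,y^v,y^w$, and the corresponding unit vectors by $e_u,e_v,e_w$. Fix an integer $N\ge2$ and $\phi\in(0,\pi/4)$, and put $\kappa:=N^{-1/2}$. The vectors
\begin{align*}
a_1&:=\bigl(\kappa\sin^2\phi,\ -\sqrt2\,\kappa\sin\phi\cos\phi,\ \kappa\cos^2\phi,\ \sqrt{1-\kappa^2},\ 0\bigr),\\
a_2&:=\bigl(\kappa\cos^2\phi,\ \sqrt2\,\kappa\sin\phi\cos\phi,\ \kappa\sin^2\phi,\ 0,\ \sqrt{1-\kappa^2}\bigr)
\end{align*}
are orthonormal. Let
\[
U_1:=K\times\RR^2,\qquad U_2:=a_1^\perp,\qquad U_3:=a_2^\perp,\qquad L:=U_2\cap U_3,\qquad d_i(y):=\ip{a_i}{y}.
\]
The dual cone $U_1^*:=\{z:\ip zy\ge0\text{ for all }y\in U_1\}$ spans $\RR^3\times\{0\}$. The components of $a_1$ and $a_2$ in this subspace are orthogonal and have length $\kappa$. Hence
\begin{equation}\label{eq:angle}
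\|P_{L^\perp}z\|\le\kappa\|z\|\qquad(z\in\RR^3\times\{0\}).
\end{equation}

Our anchors have the form $x_0=g\in-\sigma e_w+L^\perp$ with $\sigma>0$. Since $\ip gs=-\sigma s^w\le0$ on $S$, we have $x^\star=0$. The vectors $e_u,e_v,e_w,a_1,a_2$ form a basis, and $E_i^\perp\subset U_i$ for all $i$. So Assumption~\ref{ass:nd} holds, and by Theorem~\ref{thm:classical}, MAP and Cimmino have error $\OO(1/k)$ on every instance of the model.

All operators used below are positively homogeneous, and \eqref{eq:rescaled} takes the form
\begin{equation}\label{eq:model}
y_{k+1}=g+Ty_k=y_k+g+Z_k-D_k,\qquad Z_k\in U_1^*,\quad D_k\in L^\perp .
\end{equation}
By Proposition~\ref{prop:known} and Lemma~\ref{lem:steps}, $\|y_k\|=\OO(\sqrt k)$, while $\mathfrak d(y_k)$ and $Z_k-D_k$ are bounded. By \eqref{eq:angle}, $Z_k$ and $D_k$ are bounded separately. Define
\[
\ell_k:=Z_k^u\ge0,\qquad\Lambda_k:=\sum_{1\le j<k}\ell_j .
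\]
Let $\chi$ be the projection of $e_u$ onto $\spn\{e_v,e_w,a_1,a_2\}$. Taking the inner product of \eqref{eq:model} with $e_u-\chi\ne0$ and summing gives
\begin{equation}\label{eq:u}
y_k^u=\|e_u-\chi\|^2\Lambda_k+\ip{\chi}{y_k}.
\end{equation}
In particular, $\|y_k\|\ge c\Lambda_k$, so it is enough to bound $\Lambda_k$ from below.

In the basis $e_u,e_v,e_w,a_1,a_2$, the coefficient of $e_w$ in $y_k$ is $\sum_{1\le j<k}Z_j^w-k\sigma$. This coefficient is $\OO(\sqrt k)$, and the $Z_j^w$ are bounded. Therefore
\[
I_0:=\{k:Z_k^w\ge\sigma/2\}
\]
has positive lower density.

\begin{lemma}\label{lem:normals}
For $y\in\RR^5$, let $p:=P_1y$ and $z(y):=p-y\in U_1^*$.
\begin{enumerate}[label=(\roman*)]
\item If $n_k\in U_1^*$ are unit vectors with $n_k^u\to0$, then $n_k\to e_w$.
\item If $z=z(y)$ has $z^w>0$, then either $p^u=p^v=p^w=0$, or for some $s\in\RR$,
\[
(p^u,p^v,p^w)=p^u\,(1,s,f(s)),\qquad(z^u,z^v,z^w)=z^w\,(\omega(s),-f'(s),1).
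\]
\item $z(y)^v=-\theta y^v$ for some $\theta\in[0,1]$, and we may take $\theta=1$ if $p^v=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $(1,\pm t,f(t))\in K$, we have $t|n_k^v|\le n_k^u+f(t)$ for all $t>0$. As $f(t)/t\to0$ when $t\to0$, it follows that $n_k^v\to0$. Also $n_k^w\ge0$.

(ii) If $p^u=0$, then $p^v=0$, and $\ip zp=0$ gives $p^w=0$. Otherwise $K$ is, near $(p^u,p^v,p^w)$, the epigraph of the $C^1$ function $uf(v/u)$. Its gradient is $(-\omega(s),f'(s))$, where $s=v/u$.

(iii) With the other coordinates of $p$ fixed, $p^v$ is the projection of $y^v$ onto an interval that is symmetric about $0$.
\end{proof}

\begin{definition}
An infinite set $J\subset\mathbb N$ is \emph{quiet} if there are positive numbers $c_k\to0$ such that
\[
\ell_k+\ell_{k+1}+\ell_{k+2}\le c_k\,\omega\Bigl(\frac{c_k}{1+\Lambda_k}\Bigr)\qquad(k\in J).
\]
\end{definition}

Along a quiet set, a projection that contributes substantially to the step must be taken at a point whose $v$-coordinate is almost zero.

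\begin{lemma}\label{lem:quiet}
Let $J$ be quiet. For large $k\in J$, let $b_k=y_k+\OO(1)$ lie outside $U_1$, and suppose that $n_k:=z(b_k)/\|z(b_k)\|$ satisfies $n_k^u\le C(\ell_k+\ell_{k+1}+\ell_{k+2})$. Then, along $J$,
\[
n_k\to e_w,\qquad b_k^v\to0,\qquad b_k^w+\|z(b_k)\|\to0 .
\]
\end{lemma}

\begin{proof}
The first limit follows from Lemma~\ref{lem:normals}(i). The vectors $z(b_k)$ are bounded, so it remains to show that $p_k:=P_1b_k$ satisfies $p_k^v\to0$ and $p_k^w\to0$. We need only consider the second case of Lemma~\ref{lem:normals}(ii), with parameter $s_k$.

For large $k$, $\omega(s_k)=n_k^u/n_k^w\le\omega(c_k/(1+\Lambda_k))$, so $|s_k|\le c_k/(1+\Lambda_k)$. We have $p_k=y_k+\OO(1)$ and $d_i(y_k)=\OO(1)$. Thus \eqref{eq:u} gives
\[
p_k^u\le\Lambda_k+C(1+|p_k^v|+p_k^w)=\Lambda_k+C+o(1)\,p_k^u .
\]
Hence $p_k^u\le C(1+\Lambda_k)$. It follows that $p_k^v=p_k^us_k\to0$ and $p_k^w=p_k^uf(s_k)\to0$.
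\end{proof}

\begin{assumption}[Persistent oscillation]\label{ass:osc}
Some set $I\subset\mathbb N$ of positive lower density has no quiet subset.
\end{assumption}

\begin{proposition}\label{prop:drift}
Under Assumption~\ref{ass:osc}, there is $c>0$ such that, for all large $k$,
\begin{equation}\label{eq:master}
\|x_k-x^\star\|\ge c\,\omega\Bigl(\frac c{1+k\|x_k-x^\star\|}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
There is $c>0$ such that $\ell_j+\ell_{j+1}+\ell_{j+2}\ge c\,\omega(c/(1+\Lambda_j))$ for all large $j\in I$. Otherwise a diagonal choice of indices would give a quiet subset. Sum over these $j\le k-3$, and use the monotonicity of $(\Lambda_j)$ and of $\omega$. After decreasing $c$, we get
\[
\Lambda_k\ge ck\,\omega\bigl(c/(1+\Lambda_k)\bigr)
\]
for large $k$. Since $\Lambda_k\le C\|y_k\|=Ck\|x_k-x^\star\|$, the claim follows.
\end{proof}

\section{Lower bounds for the individual operators}\label{sec:ops}

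In Sections~\ref{sec:sccrm}--\ref{sec:a3pm} we use the parameters
\begin{equation}\label{eq:instA}
N=3,\qquad\tan\phi=\tfrac12,\qquad\sigma=\tfrac32,\qquad g=-\sigma P_Le_w\in L,
\end{equation}
and any profile that satisfies
\begin{equation}\label{eq:small}
f(2\sqrt2)\le4,\qquad f(1/\sqrt2)\le\tfrac14 .
\end{equation}
The first three coordinates of $a_1$ and $a_2$ are $(1,-2\sqrt2,4)/\sqrt{75}$ and $(4,2\sqrt2,1)/\sqrt{75}$. Thus \eqref{eq:small} says that $a_1,a_2\in U_1$. We also have
\begin{equation}\label{eq:coupling}
\ip{P_{U_2}e_w}{e_v}=\frac{8\sqrt2}{75},\qquad\ip{P_Le_w}{e_v}=\frac{6\sqrt2}{75},\qquad g^v<0,\qquad g^w<0 .
\end{equation}

\subsection{Successive centralized CRM (SCCRM)}\label{sec:sccrm}

This operator projects onto the cone from two different points within one step. We treat the lists of sets $(U_1,U_2,U_3)$ and $(U_1,L)$ together, and write $M$ for the second set of the list.

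Let $y\in L$ and put $z':=z(y)$. Then
\[
b=P_MP_1y=y+P_Mz',\qquad\bar b=b+\tfrac12z'',\qquad\text{where }z'':=z(b).
\]
If $z''\ne0$, the circumcenter is $b+\rho P_Mz''$, with $\rho:=\|z''\|^2/\|P_Mz''\|^2$. Indeed, this point lies in $\bar b+\spn\{z'',P_{M^\perp}z''\}$, in $M$, and on the hyperplane through $P_1\bar b=b+z''$ with normal $z''$. By \eqref{eq:angle}, $\rho\in[1,3/2]$. If $z''=0$, the formula holds with $\rho=1$. The step for the pair $(U_2,U_3)$, if present, projects the result onto $L$. Hence
\[
Ty=y+P_L(z'+\rho z'').
\]
By induction, $y_k\in L$ and $Z_k=z_k'+\rho_kz_k''$ for all $k$. Moreover, $\|z_k''\|\le\|b_k-P_1y_k\|\le\|z_k'\|$.

\paragraph{Verification of Assumption~\ref{ass:osc}.}
Suppose that $J\subset I_0$ is quiet. On $J$, the numbers $\mu_k:=\|z_k'\|\ge\frac25\|Z_k\|$ are bounded away from zero, and $(z_k')^u\le\ell_k$. Lemma~\ref{lem:quiet}, applied to the points $y_k$, gives
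\[
z_k'=\mu_ke_w+o(1),\qquad y_k^v=o(1),\qquad y_k^w=-\mu_k+o(1).
\]
Consequently
\[
b_k^w=-\mu_k\|P_{M^\perp}e_w\|^2+o(1),\qquad b_k^v=\mu_k\ip{P_Me_w}{e_v}+o(1).
\]
Since $U_1\subset\{y^w\ge0\}$, the first relation shows that $\|z_k''\|\ge c$ for large $k\in J$. As $(z_k'')^u\le\ell_k$, Lemma~\ref{lem:quiet} also applies to the points $b_k$, and gives $b_k^v\to0$. By \eqref{eq:coupling}, this contradicts the second relation.

\subsection{Parallel polyhedral projection method (3PM)}\label{sec:3pm}

Here the oscillation arises because each hyperplane is active in at most one of two consecutive steps. We prove this in a form that also covers A3PM.

For $y_k\notin U_1$, suppose that the halfspace used for $U_1$ is $\{y:\ip{n_k}y\ge0\}$, where
\begin{equation}\label{eq:cut}
n_k\in U_1^*,\qquad\|n_k\|=1,\qquad\ip{n_k}{y_k}\le-\tfrac12\dist(y_k,U_1).
\end{equation}
All other projections are exact. For 3PM, $n_k=z(y_k)/\|z(y_k)\|$. The optimality conditions for the projection onto the polyhedron give
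\[
Z_k=\mu_kn_k,\qquad D_k=\tau_{k1}a_1+\tau_{k2}a_2 .
\]
Here $\mu_k\ge0$, with $\mu_k=0$ and $Z_k=0$ if $y_k\in U_1$. Each $\tau_{ki}$ is a nonnegative multiple of $d_i(y_k)$.

\begin{lemma}\label{lem:3pm}
For all $k\ge1$ and $i=1,2$,
\[
\tau_{ki}\ge0,\qquad\tau_{ki}\,\tau_{k+1,i}=0,\qquad\mu_k\ge\tfrac12\dist(y_k,U_1).
\]
If $\mu_k>0$, then $\dist(y_{k+1},U_1)\ge-\ip{n_k}g$.
\end{lemma}

\begin{proof}
Since $g\in L$ and $a_i\in U_1$,
\[
d_i(y_{k+1})=d_i(Ty_k)=d_i(y_k)+\ip{a_i}{Z_k}-\tau_{ki},\qquad\ip{a_i}{Z_k}\ge0 .
\]
If $d_i(y_k)=0$, then $\tau_{ki}=0$ and $d_i(y_{k+1})\ge0$. If $d_i(y_k)>0$, the constraint $d_i(Ty_k)\le0$ forces $\tau_{ki}>0$, and complementary slackness gives $d_i(y_{k+1})=0$. As $d_i(y_1)=0$, no other case occurs. This proves the first two claims.

For $y_k\notin U_1$ we have $\ip{n_k}{D_k}\ge0$, so $0\le\ip{n_k}{Ty_k}\le\ip{n_k}{y_k}+\mu_k$. The third claim follows from \eqref{eq:cut}. If $\mu_k>0$, then $\ip{n_k}{Ty_k}=0$, so $\ip{n_k}{y_{k+1}}=\ip{n_k}g$. This gives the last claim.
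\end{proof}

\paragraph{Verification of Assumption~\ref{ass:osc}.}
Suppose that $J\subset I_0$ is quiet. On $J$ we have $\mu_k\ge\sigma/2$, so Lemma~\ref{lem:quiet} gives $n_k\to e_w$ and $y_k^v\to0$. By Lemma~\ref{lem:3pm},
\[
\mu_{k+1}\ge-\tfrac12\ip{n_k}g\to-\tfrac12g^w>0 .
\]
Thus Lemma~\ref{lem:quiet} applies to the points $y_{k+1}$, and then in the same way to $y_{k+2}$. We conclude that $y_j^v\to0$ and $Z_j^v\to0$ for $j=k,k+1,k+2$, as $k\to\infty$ in $J$.

For some $j\in\{k,k+1\}$ we have $\tau_{j1}=0$. Since $a_2^v>0$, equation \eqref{eq:model} gives
\[
y_{j+1}^v-y_j^v-Z_j^v=g^v-\tau_{j2}a_2^v\le g^v<0 .
\]
The left side tends to zero, which is a contradiction.

\subsection{Approximate parallel polyhedral projection method (A3PM)}\label{sec:a3pm}

We keep all projections exact except the one onto $U_1$. Let $\zeta>0$ be small. For $y\notin U_1$ and $z=z(y)$, put
\[
\hat z:=z+\zeta\frac{\|z\|^2}{\|y\|}\,e_u\in U_1^*,\qquad\hat y:=y-\frac{\ip{\hat z}y}{\|\hat z\|^2}\,\hat z .
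\]
We have $\|z\|\le\|y\|$ and $\ip zy=-\|z\|^2$. Therefore
\[
\|\hat z-z\|\le\zeta\|z\|,\qquad\bigl|\ip{\hat z}y+\|z\|^2\bigr|\le\zeta\|z\|^2 .
\]
It follows that $\|\hat y-P_1y\|=\OO(\zeta)\|z\|$, uniformly in $y$. The halfspace defined by $\hat y$ is $\{\ip{\hat z}{\cdot}\ge0\}\supset U_1$. For small $\zeta$, the point $\hat y$ is thus an $\varepsilon$-approximate projection, and \eqref{eq:cut} holds with $n_k=\hat z_k/\|\hat z_k\|$. The resulting operator is positively homogeneous and has the form \eqref{eq:model}.

\paragraph{A direct lower bound.}
By Lemma~\ref{lem:normals}(i) and $g^w<0$, there is $c_1>0$ such that every unit vector $n\in U_1^*$ with $n^u\le c_1$ satisfies $-\ip ng\ge c_1$. Let $k\in I_0$. If $n_k^u>c_1$, then $\ell_k\ge c_1\sigma/2$. Otherwise Lemma~\ref{lem:3pm} shows that $z:=z(y_{k+1})$ has norm at least $c_1$, and
\[
\ell_{k+1}=\mu_{k+1}\frac{\hat z^u}{\|\hat z\|}\ge\frac{\zeta\|z\|^2}{4\|y_{k+1}\|}\ge\frac c{\sqrt k}.
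\]
Summing over $I_0$ gives $\Lambda_k\ge c\sqrt k$ for large $k$. By \eqref{eq:u},
\begin{equation}\label{eq:a3pm}
\|x_k-x^\star\|\ge ck^{-1/2}\qquad\text{for all large }k .
\end{equation}

\subsection{CRM in product space}\label{sec:crm}

For CRM we choose an anchor whose rescaled orbit is trapped near a cycle of period two. Let $f$ be any profile and let $N=8$, so that $1/3<\kappa<1/2$. Put
\[
t:=\sqrt{\frac{3\kappa-1}{1+\kappa}},\qquad
\sigma:=\frac1{1-\kappa}+\frac t{1+\kappa},\qquad
\lambda:=\frac1{1-\kappa}-\frac t{1+\kappa},\qquad
g:=-\sigma e_w+\lambda a_1 .
\]
The angle $\phi>0$ will be small, depending on $f$. Constants in $\OO(\phi)$ terms do not depend on $k$ or $\phi$.

With $z=z(y)$ and $d=d_1(y)a_1+d_2(y)a_2$, the operator is
\[
Ty=y+\rho(z-d),\qquad\rho=\frac{\|z\|^2+\|d\|^2}{\|z-d\|^2}.
\]
By \eqref{eq:angle}, $\rho\in[\frac1{1+\kappa},\frac1{1-\kappa}]\subset[0.7,1.6]$.

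Define $r(y)=(p,q)\in\RR^2$ by $-y^w=p+q$ and $d_1(y)=p-q$. In the idealized situation where $\phi=0$, $d_2(y)=0$ and $z=-y^we_w$, substitution gives
\begin{equation}\label{eq:rho}
\rho=\frac{p^2+q^2}{(1-\kappa)p^2+(1+\kappa)q^2}
\end{equation}
and $r(g+Ty)=F(r(y))$, where
\[
F(p,q):=(1,t)+\frac{2\kappa pq}{(1-\kappa)p^2+(1+\kappa)q^2}\,(q,-p).
\]

The map $F$ exchanges $(1,t)$ and $(1+t^2,0)$. Its Jacobian at the second point is $\operatorname{diag}(0,-2\kappa/(1-\kappa))$. At the first point, the lower right entry of its Jacobian is $-(1-2\kappa)/\kappa$. So the derivative of $F\circ F$ on the cycle has eigenvalues
\[
0\qquad\text{and}\qquad\frac{2(1-2\kappa)}{1-\kappa}\in(0,1),
\]
and $F\circ F$ is a local contraction in a suitable norm. Let $\bar r_k:=(1,t)$ for odd $k$ and $\bar r_k:=(1+t^2,0)$ for even $k$. For small $\eta$, every finite sequence $(r_j)$ in $\RR^2$ therefore satisfies
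\begin{equation}\label{eq:shadow}
\|r_1-\bar r_1\|\le\eta\ \text{ and }\ \|r_{j+1}-F(r_j)\|\le\eta\ \ \forall j
\quad\Longrightarrow\quad\|r_j-\bar r_j\|\le C\eta\ \ \forall j ,
\end{equation}
where $C$ is an absolute constant.

\begin{lemma}\label{lem:trap}
If $\phi$ is small enough, then for all $k\ge1$,
\[
r(y_k)=\bar r_k+\OO(\phi),\qquad d_2(y_k)=\OO(\phi),\qquad z(y_k)=-y_k^we_w+\OO(\phi).
\]
\end{lemma}

\begin{proof}
Let $\tilde e$ be the component of $e_v$ orthogonal to $\spn\{e_w,a_1,a_2\}$, and let $\xi_k:=\ip{\tilde e}{y_k}$. The vectors $\tilde e$ and $\chi$ depend smoothly on $\phi$, and at $\phi=0$ they equal $e_v$ and $\kappa a_2$. Hence $e_v-\tilde e$ is a combination of $e_w,a_1,a_2$ with coefficients $\OO(\phi)$. Likewise, $\chi-\kappa a_2$ is a combination of $e_v,e_w,a_1,a_2$ with coefficients $\OO(\phi)$.

By \eqref{eq:u} and $\Lambda_k\ge0$, there is therefore an absolute constant $C_1$ such that
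\begin{equation}\label{eq:uv}
|y_k^v-\xi_k|+2|\tilde e^u|\le C_1\phi,\qquad y_k^u\ge-\kappa|d_2(y_k)|-C_1\phi
\end{equation}
whenever $\|r(y_k)\|\le2$, $|\xi_k|\le1$ and $|d_2(y_k)|\le1$. We prove by induction that
\begin{equation}\label{eq:ind}
\|r(y_k)-\bar r_k\|\le\tfrac1{10},\qquad|\xi_k|\le4C_1\phi,\qquad|d_2(y_k)|\le5C_2\phi .
\end{equation}
The constant $C_2\ge1$ is chosen below and depends only on $C_1$. For $k=1$ we have $r(g)=\bar r_1+\OO(\phi)$, $\xi_1=0$ and $d_2(g)=\OO(\phi^2)$. Assume \eqref{eq:ind} up to index $k$, and write $z=z(y_k)$.

\medskip\noindent\emph{The normal.}
We have $-y_k^w\ge1/2$. Let $y'$ be obtained from $y_k$ by replacing $y_k^v$ with $0$ and $y_k^u$ with $\max\{y_k^u,0\}$. Then $z(y')=-y_k^we_w$. The map $z(\cdot)$ is nonexpansive, so \eqref{eq:uv} gives
\begin{equation}\label{eq:zclose}
\|z+y_k^we_w\|\le\kappa|d_2(y_k)|+6C_1\phi .
\end{equation}

\medskip\noindent\emph{The coordinate $d_2$.}
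We have $d_2(y_{k+1})=(1-\rho_k)d_2(y_k)+\rho_k\ip{a_2}z+d_2(g)$. By \eqref{eq:angle}, \eqref{eq:zclose} and $a_2^w=\OO(\phi^2)$,
\[
|d_2(y_{k+1})|\le(0.6+1.6\kappa^2)|d_2(y_k)|+C_2\phi=0.8\,|d_2(y_k)|+C_2\phi\le5C_2\phi ,
\]
for a constant $C_2$ that depends only on $C_1$.

\medskip\noindent\emph{The coordinate $\xi$.}
Take $\theta$ from Lemma~\ref{lem:normals}(iii). We claim that $z^u\le\theta$ when $\phi$ is small. If $(P_1y_k)^v=0$, then $\theta=1$ and $z^u=\OO(\phi)$. Otherwise we are in the second case of Lemma~\ref{lem:normals}(ii), and $f'(s)=\OO(\phi)$ by \eqref{eq:zclose}. Then $|s|\le1$, so $\omega(s)\le|f'(s)|$ and $z^u\le|z^v|=\theta|y_k^v|\le\theta$.

Now $\xi_{k+1}=\xi_k+\rho_k(\tilde e^vz^v+\tilde e^uz^u)$, where $\tilde e^v=\|\tilde e\|^2\in[1/2,1]$. With $\beta:=\rho_k\theta\tilde e^v\in[0,1.6]$, the claim and \eqref{eq:uv} give
\[
|\xi_{k+1}|\le|1-\beta|\,|\xi_k|+\beta C_1\phi\le(4|1-\beta|+\beta)\,C_1\phi\le4C_1\phi .
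\]

\medskip\noindent\emph{The coordinates $r$.}
By \eqref{eq:ind} and \eqref{eq:zclose}, $r(y_{j+1})=F(r(y_j))+\OO(\phi)$ for all $j\le k$. Then \eqref{eq:shadow} gives $r(y_{k+1})=\bar r_{k+1}+\OO(\phi)$. For small $\phi$ this closes the induction, and the three estimates of the lemma have been obtained along the way.
\end{proof}

\paragraph{Verification of Assumption~\ref{ass:osc}.}
Let $I$ be the set of odd integers. Since $g^v=\lambda a_1^v$ and $a_2^v=-a_1^v$,
\begin{equation}\label{eq:crmv}
y_{k+1}^v-y_k^v-Z_k^v=a_1^v\bigl(\lambda-\rho_kd_1(y_k)+\rho_kd_2(y_k)\bigr).
\end{equation}
For $k\in I$, Lemma~\ref{lem:trap} and \eqref{eq:rho} give $\rho_k=2/(1+\kappa)+\OO(\phi)$ and $d_1(y_k)=1-t+\OO(\phi)$. The bracket in \eqref{eq:crmv} thus equals
\[
\frac{3\kappa-1}{1-\kappa^2}+\frac t{1+\kappa}+\OO(\phi).
\]
Fix $\phi>0$ so small that this is bounded below by a positive constant and that $\|z(y_k)\|\ge1/2$ for all $k$. If $J\subset I$ were quiet, Lemma~\ref{lem:quiet} would apply to both $y_k$ and $y_{k+1}$. The left side of \eqref{eq:crmv} would then tend to zero along $J$. This is impossible, because $a_1^v\ne0$.

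\section{The slow instances}\label{sec:instances}

\subsection{General convex sets}

We choose a profile whose derivative tends to zero very slowly at the origin.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume that $\eta_k\ge1/k$. Put $\bar\eta_j:=\eta_{2^j}$, so that $\sum_j2^j\bar\eta_j^2<\infty$. Choose positive $A_j\to\infty$ such that $\beta_j:=A_j^22^j\bar\eta_j^2$ is still summable, and let $t_j:=1/(A_j2^j\bar\eta_j)$. Let $h_j$ be the even function with $h_j(0)=0$ and $h_j'(s)=\min\{s/t_j,1\}$ for $s\ge0$. Define
\[
f(s):=\vartheta\Bigl(\frac{s^2}2+\sum_j\beta_jh_j(s)\Bigr),
\]
where $\vartheta>0$ is small enough for \eqref{eq:small}. The series of derivatives converges uniformly, so $f$ is a profile. Each summand makes a nonnegative contribution to $\omega$, and $sh_j'(s)-h_j(s)=t_j/2$ for $s\ge t_j$. Hence
\[
\omega(s)\ge\tfrac12\vartheta\beta_jt_j=\tfrac12\vartheta A_j\bar\eta_j\qquad(s\ge t_j).
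\]

By Section~\ref{sec:ops}, each of 3PM, SCCRM and CRM satisfies \eqref{eq:master} on an instance of the model with this profile. Suppose that $2^j\le k<2^{j+1}$ and $\|x_k-x^\star\|\le\bar\eta_j$. Then $1+k\|x_k-x^\star\|\le3\cdot2^j\bar\eta_j$. The argument of $\omega$ in \eqref{eq:master} is therefore at least $cA_jt_j/3$, which exceeds $t_j$ for large $j$. We obtain $\bar\eta_j\ge\frac12c\vartheta A_j\bar\eta_j$, which fails for large $j$. Thus $\|x_k-x^\star\|>\bar\eta_j\ge\eta_k$ for all large $k$.

The claim for A3PM is \eqref{eq:a3pm}. Assumption~\ref{ass:nd} and the rates for MAP and Cimmino were checked in Section~\ref{sec:model}.

Finally, let $b_k=o(k^{-1/2})$ be positive. Choose $k_1<k_2<\cdots$ with $i^2k_ib_{k_i}^2\le2^{-i}$, and set $\eta_k:=\sup\{ib_{k_i}:k_i\ge k\}$. This sequence is nonincreasing and $\sum_k\eta_k^2\le1$, but $\eta_{k_i}/b_{k_i}\ge i$. So the error on the corresponding instance is not $\OO(b_k)$.
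\end{proof}

\subsection{Nearest correlation matrices}

For the quadratic profile, the model is a correlation problem restricted to matrices with a block symmetry.

\begin{proof}[Proof of Theorem~\ref{thm:ncm}]
Take $f(s)=s^2/2$. Then \eqref{eq:small} holds, $\omega(s)=s^2/2$, and
\[
K=\{(u,v,w):u,w\ge0,\ v^2\le2uw\}.
\]
Inequality \eqref{eq:master} reads $\|x_k-x^\star\|\,(1+k\|x_k-x^\star\|)^2\ge c$. It implies $\|x_k-x^\star\|\ge ck^{-2/3}$ for large $k$.

Let $n=2N$, and split the indices into two consecutive blocks of size $N$. For block $i$, let $\Pi_i$ be the diagonal projector onto its coordinates, let $v_i$ be its indicator vector divided by $\sqrt N$, and let $R_i:=\Pi_i-v_iv_i^\top$. Put
\[
q:=\cos\phi\,v_1+\sin\phi\,v_2,\qquad e:=-\sin\phi\,v_1+\cos\phi\,v_2,\qquad X^\star:=\frac N{N-1}(R_1+R_2).
\]
Then $X^\star$ is a correlation matrix with kernel $\spn\{e,q\}$. The map
\[
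\iota(u,v,w,h_1,h_2):=X^\star+u\,ee^\top+\frac v{\sqrt2}(eq^\top+qe^\top)+w\,qq^\top+\frac{h_1R_1+h_2R_2}{\sqrt{N-1}}
\]
is an affine isometry from $\RR^5$ into $\Sym^n$, and its linear part sends $a_i$ to $\kappa\Pi_i$.

The diagonal entries of $\iota(y)$ in block $i$ all equal $1+\kappa d_i(y)$. Resetting them to $1$ therefore corresponds to projecting $y$ onto $a_i^\perp$. If $\|y\|\le2$, the coefficients of $R_1$ and $R_2$ in $\iota(y)$ are nonnegative, because $N/\sqrt{N-1}\ge2$. For such $y$,
\[
P_{\Sym^n_+}\iota(y)=\iota(P_1y).
\]
Also, $\iota(g)-X^\star$ is the sum of $-\sigma qq^\top$ and a diagonal matrix. Hence $X^\star$ is the correlation matrix nearest to $\iota(g)$.

Suppose that $\|g\|\le2$. By \eqref{eq:halpern} and Lemma~\ref{lem:steps}, every point projected during the iteration lies within distance $2$ of the solution. All halfspace normals are parallel to the image of $\iota$. So the matrix iterates with anchor $\iota(g)$ are the images of the iterates of the model. For A3PM, we transport the approximate projection of Section~\ref{sec:a3pm} to $\iota(\{\|y\|\le2\})$ and use exact projections elsewhere. Its halfspaces contain $\Sym^n_+$, since their inner normals are positive semidefinite and annihilate $X^\star$.

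For the parameters \eqref{eq:instA} we have $\|g\|\le3/2$ and $q=(2,2,2,1,1,1)^\top/\sqrt{15}$. The off-diagonal entries of $X^\star$ are $-1/2$ within each block and $0$ between the blocks. Subtracting the off-diagonal part of $\frac32qq^\top$ gives $\iota(g)=G$. Claim (i) now follows from Section~\ref{sec:model}. Claim (ii) follows from Sections~\ref{sec:sccrm} and~\ref{sec:3pm} and Theorem~\ref{thm:sdp}. Claim (iii) follows from \eqref{eq:a3pm} and Proposition~\ref{prop:known}.

For CRM we use the instance of Section~\ref{sec:crm}, which has $n=16$. By homogeneity, its anchor can be scaled to have norm at most $2$. Merging the two groups of diagonal constraints does not change $T_{\rm CRM}$, because their residuals are orthogonal. For SCCRM, the merged problem is the case $M=L$ of Section~\ref{sec:sccrm}.
\end{proof}

\section{Conclusion}

For stepsizes $1/(k+1)$ and under Assumption~\ref{ass:nd}, the exponent $1/2$ of \cite{BGBS} doubles for MAP and Cimmino, and cannot be raised for 3PM, A3PM, SCCRM or CRM. On nearest correlation matrix problems, the exponent of the three newer exact operators can be raised to $2/3$ and no further.

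These are worst-case, asymptotic statements. Our slow matrix anchors violate strict complementarity, as Remark~\ref{rem:sc} requires for the exact operators. They do not conflict with the experiments of \cite{BGBS} on ellipsoids and polyhedra. We have not treated other stepsizes or H\"older exponents below $1$. We also leave open whether an exact operator can attain the order $k^{-1/2}$ itself under Assumption~\ref{ass:nd}, and whether 3PM attains $k^{-2/3}$ when all the diagonal constraints form a single set.

\end{document}
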